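# Learning Bayesian networks from entropy orderings: large Markov boundaries and optimal rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to learn a Bayesian network on $d$ binary variables under the entropy condition of Gao and Aragam, which requires neither faithfulness nor a parametric model. Their bound is at least quadratic in $d$. It also assumes a greedy selection condition and ancestral Markov boundaries of size $M=O(\log d)$. We remove both assumptions and obtain a sample size that is logarithmic in $d$, nearly linear in $M$ and the depth, and exponential only in the in-degree $q$. We then turn to efficient algorithms. A five-node example shows that the original algorithm is inconsistent under its stated hypotheses. Once the margin $\gamma$ is placed on the quantity that this algorithm tests, a greedy variant succeeds with probability $1-\epsilon$, for $M=O(\log d)$, from
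$$O\Big(\frac{2^q}{\gamma\log(e+2^q/\ell)}+\frac{\ell}{\gamma^2}\Big),\qquad \ell=\log(d/\epsilon),$$
samples. For $\gamma\lesssim q^{-2}$ we prove a lower bound that matches in all four parameters.

## 1 Introduction

A distribution factorizes over many directed acyclic graphs (DAGs), so learning one of them requires an assumption that singles it out. A useful family of assumptions says that uncertainty increases along the graph, as in models with equal error variances (Peters and Bühlmann, 2014). Gao and Aragam (2021), henceforth GA, gave a nonparametric condition of this kind based on conditional entropy. Their testing and masking (TAM) algorithm recovers the graph one layer at a time.

The main theorem of GA (Theorem 5.1) states that TAM succeeds with probability $1-\epsilon$ when
$$n\gtrsim \frac{d^2r\log^3 d}{\gamma^2\epsilon}.\tag{1}$$
Here $r$ is the depth and $\gamma$ is the smallest margin in the assumptions. Besides identifiability, the theorem needs a possible parent selection (PPS) condition, and it needs the Markov boundaries within ancestral sets to have size $M\lesssim\log d$. The analysis is exponential in $M$, and without the PPS condition it is exponential in $d$. GA ask whether the restriction on $M$ can be relaxed and what lower bounds hold. This paper addresses both questions.

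### 1.1 Contributions

Let $q$ bound the in-degree.

1. *Learning under identifiability alone* (Theorem 5.1). Without the PPS condition and for every $M$,
$$n\gtrsim \frac{q+\log(d/\epsilon)}{\gamma^2}+\frac{rM(2^q+q\log d)}{\gamma}\log^2\frac{erM}{\gamma}$$
samples suffice. The theorem also applies under the hypotheses of GA exactly as stated, with their margins. The main step is to represent the conditional law of a node given earlier layers by a small random circuit. The estimator is not efficient in general.

2. *A correction* (Proposition 3.2). TAM tests one conditional mutual information, while its analysis assumes a margin on a larger one. We give a distribution that meets all hypotheses of (1) and on which TAM is inconsistent.

3. *An efficient algorithm* (Theorem 5.2). With the margin placed on the tested quantity, a truncated version of TAM attains the rate in the abstract. For bounded in-degree this replaces (1) by $\log(d/\epsilon)/\gamma^2$, for every $M$ and $r$.

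4. *A matching lower bound* (Theorem 5.3). For $\gamma\lesssim q^{-2}$, no estimator improves on this rate by more than a constant factor. The hard instances satisfy both the original and the corrected hypotheses.

### 1.2 Related work

Optimal rates are known for equal-variance Gaussian DAGs (Gao, Tai and Aragam, 2022), and Daskalakis, Kandiros and Yao (2025) remove condition number assumptions in that model. Gao, Wang and Aragam (2025) find optimal rates for the equivalence class of a poly-forest under strong tree-faithfulness, including the binary case. Like them, we obtain a lower bound by placing many small instances side by side. Ghoshal and Honorio (2017) give lower bounds for several families of networks by Fano's inequality.

Among nonparametric methods, Rajendran et al. (2021) order variables by Bregman information, with a sample bound exponential in $d$. Minimizing a score over small conditioning sets appears in Chen, Drton and Wang (2019) and, for additive noise models, in Kang et al. (2026). These methods accept the node with the best score. Under the condition of GA, nodes from different layers may interleave in score, so a masking test is also needed. That test is where $M$ enters. We know of no earlier improvement of (1) for general DAGs under this condition.

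Our greedy search is the forward phase of IAMB (Tsamardinos et al., 2003), as in GA. The logarithmic saving in entropy estimation is due to Valiant and Valiant (2011), Jiao et al. (2015) and Wu and Yang (2016); see Hao and Orlitsky (2019) for high-probability bounds. We apply the polynomial approximation method to the bias of a digamma estimator (see Grassberger, 2003), and our lower bound uses the moment-matching priors of Wu and Yang. The likelihood comparisons follow the minimum description length analysis of Barron and Cover (1991).

## 2 Preliminaries

**Notation.** Logarithms are natural and $H_b$ is the binary entropy function. Constants $c,C>0$ are absolute. We take $d\ge2$ and $\gamma,\epsilon\in(0,1/2]$. A subset of $V=[d]$ also denotes the corresponding variables.

**Graphical models.** We observe $n$ independent copies of $X\sim P$, where $P$ is strictly positive on $\{0,1\}^d$. The target $G$ is a minimal I-map: $P(x)=\prod_kP(x_k\mid x_{\mathrm{pa}(k)})$, and this fails if any edge is deleted. Its in-degree is at most $q$, where $q\ge1$.

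The layer $L_1$ consists of the sources of $G$. The layer $L_{j+1}$ consists of the sources that remain after deleting $A_j=L_1\cup\dots\cup L_j$. There are $r$ layers, and $A_0=\emptyset$. For $k\notin A_j$ put $h_{jk}=H(X_k\mid A_j)$. The Markov boundary $m_{jk}$ is the set of coordinates on which the function $P(X_k=1\mid x_{A_j})$ depends. Let $M\ge q$ bound every $|m_{jk}|$.

We use two standard facts. The nodes of $L_{j+1}$ are independent given $A_j$. Also, for $k\in L_{j+1}$,
$$m_{jk}=\mathrm{pa}(k),\qquad P(x_k\mid x_{A_{j+1}\setminus k})=P(x_k\mid x_{\mathrm{pa}(k)}).\tag{2}$$

## 3 Identifiability and masking

### 3.1 Conditions

We write the conditions of GA with a common margin $\gamma$.

**Condition 1 (identifiability).** For every $j\ge0$ and $k\notin A_{j+1}$, some $i\in L_{j+1}$ satisfies

- (C1) $h_{ji}\le h_{jk}-\gamma$;
- (C2) $I(X_k;X_i\mid A_j)\ge\gamma$.

**Condition 2 (PPS at the pair $(j,k)$).** For every $m\subsetneq m_{jk}$ with $|m|\le q$,
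$$\max_{v\in m_{jk}\setminus m}I(X_k;X_v\mid m)\ \ge\ \gamma+\max_{v\in A_j\setminus m_{jk}}I(X_k;X_v\mid m),$$
where an empty maximum is zero.

The hypotheses of (1) imply Condition 1 and Condition 2 at all pairs, with $\gamma$ equal to GA's $\Delta^*_{\omega,\kappa}$. When GA drop the PPS condition (their Appendix C.5), they measure edge strength by
$$I(X_k;X_v\mid A_j\setminus v)\ge\gamma\qquad(k\in L_{j+1},\ v\in\mathrm{pa}(k)).\tag{3}$$
By positivity and minimality, (3) always holds for some $\gamma>0$.

### 3.2 Algorithmic interpretation

Both of our estimators follow the outline of TAM.

> **Algorithm 1.** Start with $\hat A=\emptyset$ and repeat until $\hat A=V$.
> 1. For each $k\notin\hat A$, either discard $k$ for this round, or compute a set $\hat m_k\subseteq\hat A$ of size at most $q$ and a score $\hat h_k$.
> 2. Set $T=\emptyset$. Visit the retained nodes in increasing order of score. Add $k$ to $T$ unless a test $\mathrm{Mask}(k,T)$ fires.
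> 3. If $T=\emptyset$, fail. Otherwise give each $k\in T$ the parents $\hat m_k$ and add $T$ to $\hat A$.

Let $T_{jk}=\{i\in L_{j+1}:h_{ji}\le h_{jk}-\gamma\}$.

**Lemma 3.1.** *Algorithm 1 returns $G$ if the following hold whenever $\hat A=A_j$.*

1. *Each $k\in L_{j+1}$ is retained, with $\hat m_k=\mathrm{pa}(k)$ and $\hat h_k\le h_{jk}+\gamma/3$.*
2. *Each retained $k$ has $\hat h_k\ge h_{jk}-\gamma/3$.*
3. *Let $k$ be retained and $T\subseteq L_{j+1}\setminus k$. The test does not fire if $k\in L_{j+1}$. It fires if $k\notin L_{j+1}$ and $T\supseteq T_{jk}$.*

*Proof.* By the first two properties, all of $T_{jk}$ is visited before a retained node $k$. Induction along the visiting order and the third property show that exactly the nodes of $L_{j+1}$ are accepted. Now induct on $j$. ∎

TAM masks $k$ when an estimate of $I(X_k;X_i\mid m_{jk})$ is large. Appendix E.3 of GA identifies this quantity with the one in (C2). In general there is only an inequality:
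$$I(X_k;X_i\mid A_j)=I(X_k;X_i,A_j\mid m_{jk})\ge I(X_k;X_i\mid m_{jk}).$$

**Proposition 3.2.** *There is a strictly positive law on five binary variables that satisfies the hypotheses of Theorem 5.1 of GA, with all gaps positive, and has the following property. For any fixed admissible positive thresholds, their Algorithm 3 returns a wrong graph with probability tending to one as $n\to\infty$.*

The example is in Appendix A. It does not affect GA's identifiability theorem. The margin that their algorithm needs is

- (C2′) $I(X_k;X_i\mid m_{jk})\ge\gamma$.

Let $\mathcal P(d,q,M,\gamma)$ be the class of pairs $(P,G)$ that satisfy Condition 1 with (C2′) in place of (C2), and Condition 2 at all pairs.

### 3.3 Small circuits for ancestral conditionals

To work with (C2) itself, we must detect dependence that may appear only after conditioning on many variables. The relevant conditional laws turn out to have short descriptions.

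A *circuit* on $B\subseteq V$ generates a sequence of random bits, called gates. Each gate is drawn from a probability table indexed by at most $q$ bits, chosen among $x_B$ and the earlier gates. The last gate is the output, and its law is a kernel $f(\cdot\mid x_B)$. For $k\in L_t$ define
$$\mathcal C_k=\{k\}\cup\bigcup_{1\le i<t}(m_{ik}\cap L_i),\qquad s^*=\max_k|\mathcal C_k|.$$

**Lemma 3.3.** *If $k\notin A_{j+1}$ and $A_j\subseteq B\subseteq A_{j+1}$, then $P(x_k\mid x_B)$ is computed by a circuit on $B$ with at most $s^*$ gates. Under Condition 1,*
$$r\le1+1/\gamma,\qquad s^*\le\min\{d,\ rM,\ (q+1)^{1/\gamma}\}.$$

*Proof.* Let $k\in L_t$. Given $x_B$, fill in the other variables layer by layer. Draw each node of $\mathcal C_k$ from its true table, set every other node to zero, and output node $k$. Absorbing the zeros into the tables gives a circuit of the stated size.

By positivity, $g_i(x_{A_i})=P(X_k=1\mid x_{A_i})$ is defined at every assignment. We claim that for $j+1\le i\le t-1$, this procedure started from any $x_{A_i}$ outputs one with probability $g_i(x_{A_i})$. This is clear for $i=t-1$. For the downward step,
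$$g_{i-1}(x_{A_{i-1}})=\sum_{x_{L_i}}g_i(x_{A_i})\prod_{v\in L_i}P(x_v\mid x_{\mathrm{pa}(v)}).$$
The function $g_i$ ignores the coordinates in $L_i\setminus\mathcal C_k$, so replacing them by zeros does not change this average. The claim follows. The same step, averaging $g_{j+1}$ over $L_{j+1}\setminus B$ only, gives $P(X_k=1\mid x_B)$.

For $k\in L_r$, the chain rule gives $(r-1)\gamma\le\sum_{j=0}^{r-2}I(X_k;L_{j+1}\mid A_j)\le\log2$. For any $k$ we have $|\mathcal C_k|\le1+(r-1)M$. Finally, $m_{ik}$ contains only ancestors of $k$, so $|\mathcal C_k|\le1+q+\dots+q^{r-1}\le(q+1)^{r-1}$. ∎

## 4 Truncated Markov boundary search

A node whose boundary has more than $q$ elements cannot lie in the next layer, so the search for its boundary may stop early. Given entropy estimates $\hat H(k\mid m)$, write $\hat I(k;v\mid m)=\hat H(k\mid m)-\hat H(k\mid m\cup v)$.

> **Algorithm 2.** Given $k$ and $\hat A$, start with $m=\emptyset$. While some $v\in\hat A\setminus m$ has $\hat I(k;v\mid m)>\gamma/2$: if $|m|=q$, discard $k$ and stop; otherwise add a maximizer of $\hat I(k;v\mid m)$ to $m$. When no such $v$ exists, return $m$.

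**Proposition 4.1.** *Let $\hat A=A_j$ and let Condition 2 hold at $(j,k)$. Suppose $\hat H(k\mid m)$ and $\hat H(k\mid m\cup v)$ have error at most $\gamma/10$ for all $m\subseteq m_{jk}$ with $|m|\le q$ and all $v\in A_j$. Then Algorithm 2 returns $m_{jk}$ if $|m_{jk}|\le q$, and discards $k$ otherwise.*

*Proof.* Each estimated gain has error at most $\gamma/5$. While $m\subsetneq m_{jk}$, the largest one therefore exceeds $\gamma/2$ and is attained only in $m_{jk}$. At $m=m_{jk}$, every true gain is zero. ∎

For the sharp rate we use the following estimator. Take a $\mathrm{Poi}(\nu)$ number of samples. Let $N_{zy}$ count those with $(X_m,X_k)=(z,y)$, and put $N_z=N_{z0}+N_{z1}$. Let $\psi$ be the digamma function, with the convention $0\cdot\psi(0)=-1$. For an integer $D\ge1$ set
$$g_D(N)=N\psi(N)+(-1)^N\sum_{i=0}^{D-1}\frac{\binom iN}{(i+1)(i+2)},$$
$$\hat H_D(k\mid m)=\frac1\nu\sum_{z\in\{0,1\}^m}\big[g_D(N_z)-g_D(N_{z0})-g_D(N_{z1})\big].$$

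**Proposition 4.2.** *Let $K=2^{|m|}$ and $u\ge1$. With probability at least $1-6e^{-u}$,*
$$|\hat H_D(k\mid m)-H(X_k\mid m)|\le\frac{3K}{\nu D}+C\,\frac{2^D\sqrt{Ku}+\sqrt{\nu u}+u}{\nu}.$$

The proof is in Appendix B.

## 5 Learning DAGs

### 5.1 Algorithms

**Circuit masking.** The inputs are $q$, $\gamma$ and an integer $s$ with $s^*\le s\le d$. Put
$$\rho=\frac{\gamma}{20\log(e/\gamma)},\qquad J=2\lceil8s/\rho\rceil.$$
Let $\mathcal F(B)$ be the set of kernels of circuits on $B$ with at most $s$ gates and table entries in $\{1/J,\dots,1-1/J\}$. Define
$$\mathcal L_k(f)=-\sum_{t}\log f(X_k^{(t)}\mid X^{(t)}),$$
where $t$ runs over the samples. Let $\mathcal L_k(m)$ be the minimum of this loss over all kernels that depend only on $x_m$. Thus $\mathcal L_k(m)/n$ is the plug-in conditional entropy.

Run Algorithm 1 with $\hat h_k=\mathcal L_k(\hat m_k)/n$, and let $\mathrm{Mask}(k,T)$ fire when
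$$\mathcal L_k(\hat m_k)-\min_{f\in\mathcal F(\hat A\cup T)}\mathcal L_k(f)>n\rho.\tag{4}$$
There are two versions, according to how $\hat m_k$ is chosen.

- (a) Among subsets of $\hat A$ of size at most $q$, take a smallest one whose loss is within $n\rho$ of the best.
- (b) Use Algorithm 2 with plug-in entropies.

**Truncated TAM.** The inputs are $q$ and $\gamma$. Draw $N\sim\mathrm{Poi}(n/2)$ and use the first $N$ samples, failing if $N>n$. Estimate entropies by $\hat H_D$ with $D=\lceil240\cdot2^q/(n\gamma)\rceil$. Run Algorithm 1 with $\hat m_k$ from Algorithm 2 and $\hat h_k=\hat H_D(k\mid\hat m_k)$. The test fires when $\hat I(k;i\mid\hat m_k)>\gamma/2$ for some $i\in T$.

Truncated TAM makes $O(qrd^2)$ entropy evaluations. Once $g_D$ is tabulated, each costs $O(n+2^q)$ operations if cell labels are updated as $m$ grows.

### 5.2 Main statistical guarantees

**Theorem 5.1.** *Assume Condition 1. For version (a) assume (3). For version (b) assume instead Condition 2 at the pairs $(j,k)$ with $k\in L_{j+1}$. Circuit masking returns $G$ with probability at least $1-\epsilon$ if*
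$$n\ge C\left[\frac{q+\log(d/\epsilon)}{\gamma^2}+\frac{s\log(e/\gamma)}{\gamma}\Big(2^q\log\frac{es}{\gamma}+q\log d\Big)\right].$$
*One may always take $s=\min\{d,rM\}$.*

Version (b) applies whenever the hypotheses of (1) do. If $2^M\le d$, it needs $O((dr\log^2d+\log(1/\epsilon))/\gamma^2)$ samples.

Version (a) replaces GA's bound of order $2^d$ for networks without the PPS condition. For bounded in-degree it is at most nearly linear in $d$, however large the boundaries are. If $q$ and $\gamma$ are both fixed, Lemma 3.3 bounds $s^*$ by a constant. Then $O(\log(d/\epsilon))$ samples suffice, and the circuits can be enumerated in time polynomial in $d$.

For the efficient algorithm, define
$$\Psi(\ell)=\frac{2^q}{\gamma\log(e+2^q/\ell)}+\frac{\ell}{\gamma^2}.$$

**Theorem 5.2.** *Let $(P,G)\in\mathcal P(d,q,M,\gamma)$. Truncated TAM returns $G$ with probability at least $1-\epsilon$ if*
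$$n\ge C\,\Psi\big(\log(d/\epsilon)+q\log(eM/q)\big).$$

The two theorems are proved in Appendices C and D.

### 5.3 Optimality

**Theorem 5.3.** *There is $c>0$ such that the following holds. Let $d\ge(q+1)^2$, $\gamma\le c/q^2$, $\epsilon\le1/25$ and $n\le c\,\Psi(\log(d/\epsilon))$. Then every estimator errs with probability greater than $\epsilon$ on some member of $\mathcal P(d,q,q,\gamma)$. This member can be taken to have depth at most three and to satisfy*
$$I(X_k;X_v\mid m)\ge\gamma\quad\text{for all }j,\ k\notin A_j,\ m\subsetneq m_{jk},\ v\in m_{jk}\setminus m.\tag{5}$$

The proof is in Appendix E. Property (5) is the one requirement of GA that our class omits, so the hard instances meet all of their margin assumptions with $\Delta^*_{\omega,\kappa}=\gamma/2$.

Since $q\log(eM/q)\le M$, Theorems 5.2 and 5.3 give the following.

**Corollary 5.4.** *Let $d,q,\gamma,\epsilon$ be as in Theorem 5.3, and let $q\le M\le C_0\log d$. The minimax sample complexity of $\mathcal P(d,q,M,\gamma)$ is $\Theta(\Psi(\log(d/\epsilon)))$, with constants depending only on $C_0$. Truncated TAM attains it.*

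The lower bound also explains why we compared with (1) for $2^M\le d$. Taking $q=M=\lceil4\log_2d\rceil$ and $\gamma=c/q^2$ forces $n=\Omega(d^4)$. Hence no algorithm achieves (1) with an arbitrary constant in $M\lesssim\log d$.

## 6 Conclusion

Under an entropy ordering, the number of samples must grow exponentially with the in-degree, but it need only grow nearly linearly with the size of the ancestral Markov boundaries. The PPS condition is not needed for this. Under PPS and (C2′), greedy search is minimax optimal in the range of Corollary 5.4.

We do not know whether the factor $s$ in Theorem 5.1 is necessary, or whether that theorem can be matched in polynomial time uniformly in $q$ and $\gamma$. The sharp rate for margins larger than $c/q^2$ also remains open.

## Appendix A. Proof of Proposition 3.2

Let $U\sim\mathrm{Ber}(\delta)$ and $W\sim\mathrm{Ber}(5/7)$ be independent, with $\delta>0$ small. Given $(U,W)$, let $X,Z\in\{\pm1\}$ be independent with the means $x,z$ in the table. Let $Y\in\{\pm1\}$ have parents $X,Z$ and conditional mean $(1+XZ)/4$. Given $(U,W)$, the mean of $Y$ is then $(1+xz)/4$, and its covariance with $X$ is $z(1-x^2)/4$.

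| | $x$ | $z$ | mean of $Y$ | covariance of $X,Y$ |
|---|---|---|---|---|
| $U=0$ | $1/2$ | $0$ | $1/4$ | $0$ |
| $U=1,\ W=1$ | $1/2$ | $1/4$ | $9/32$ | $3/64$ |
| $U=1,\ W=0$ | $-1/4$ | $-1/2$ | $9/32$ | $-15/128$ |

The layers are $\{U,W\}$, $\{X,Z\}$ and $\{Y\}$. The boundaries are $m_{1X}=m_{1Z}=\{U,W\}$, $m_{1Y}=\{U\}$ and $m_{2Y}=\{X,Z\}$. The mean of $Y$ does not depend on $W$, and $\frac57\cdot\frac3{64}=\frac27\cdot\frac{15}{128}$. Hence $\mathrm{Cov}(X,Y\mid U)=0$, and
$$I(Y;X\mid U)=0<I(Y;X\mid U,W).$$

*Every quantity in (5) is positive.* For $X$ and $Z$ this follows from the table, together with $\mathbb E[X\mid U=1]=2/7\ne1/2$ and $\mathbb E[Z\mid U=1]=1/28\ne0$. The variable $Y$ depends on $U$, and on each parent given the other. Moreover $\mathrm{Cov}(X,Y)=\mathrm{Cov}(\mathbb E[X\mid U],\mathbb E[Y\mid U])\ne0$, and $\mathrm{Cov}(Z,Y)\to1/8$ as $\delta\to0$.

*Condition 1 holds with a positive margin.* As $\delta\to0$ we have $H(U)\to0$, while $H(X),H(Y),H(Z)$ stay bounded away from zero. Each of $X,Y,Z$ depends on $U$, which settles $j=0$. For $j=1$, the entropies $h_{1X},h_{1Y},h_{1Z}$ tend to $H_b(3/4)<H_b(5/8)<\log2$. So $X$ satisfies (C1) and (C2) for $Y$.

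*Condition 2 holds with a positive margin.* Only $Y$ has candidates outside a nonempty boundary. For $m=\emptyset$ and small $\delta$, we have $I(Y;Z)>I(Y;U)>I(Y;W)=0$. This covers both $j=1$ and $j=2$. For $m=\{X\}$ and $R\in\{U,W\}$, the chain rule and positivity give $I(Y;Z\mid X)-I(Y;R\mid X)=I(Y;Z\mid X,R)>0$. The case $m=\{Z\}$ is the same.

As $n\to\infty$, all estimates converge. With probability tending to one, TAM finds the first layer and the boundaries, and then orders the remaining nodes as $X,Y,Z$. It accepts $X$. Since $I(Y;X\mid U)=0$, it does not mask $Y$. It therefore accepts $Y$ with the wrong parent set $\{U\}$. ∎

## Appendix B. Estimation bounds

### B.1 Preliminary bounds

For $k\notin B$, let $\Lambda_k(B)=-\sum_t\log P(X_k^{(t)}\mid X_B^{(t)})$ be the loss of the true conditional law.

**Lemma B.1.** *Let the sample size be $\nu$ or $\mathrm{Poi}(\nu)$, let $K=2^{|m|}$, and let $u\ge1$. Each of the following holds with probability at least $1-2e^{-u}$.*

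1. $|\Lambda_k(B)-\nu H(X_k\mid B)|\le C(\sqrt{\nu u}+u)$.
2. $0\le\Lambda_k(m)-\mathcal L_k(m)\le C(K+u)$.
3. *Under Poisson sampling, $\Lambda_k(m)-\mathcal L_k(m)$ is within $C(\sqrt{Ku}+u)$ of its mean.*

*Proof.* The variable $W=-\log P(X_k\mid X_B)$ is nonnegative and has $\mathbb Ee^W=2$. Hence $\mathbb E[e^{\theta W}-1-\theta W]\le2\theta^2$ for $|\theta|\le1$. In both sampling models, the centered sum has log moment generating function at most $2\nu\theta^2$ on this range. Chernoff's bound gives part 1.

Next, $\Lambda_k(m)-\mathcal L_k(m)=\sum_zR_z$, where
$$R_z=N_z\,\mathrm{kl}\big(N_{z1}/N_z\,\|\,P(X_k=1\mid z)\big)\ge0.$$
Here $\mathrm{kl}$ is the Bernoulli divergence, and $R_z=0$ if $N_z=0$. Given all the $N_z$, the $R_z$ are independent, and the binomial Chernoff bound gives $\Pr(R_z>t)\le2e^{-t}$. So conditionally $\mathbb Ee^{R_z/2}\le3$, and Markov's inequality gives part 2. Under Poisson sampling the $R_z$ are unconditionally independent with the same tail bound. Part 3 is then Bernstein's inequality for subexponential variables. ∎

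**Lemma B.2.** *Let $m\subseteq B$ and $k\notin B$. For $n$ samples, with probability at least $1-e^{-u}$,*
$$\Lambda_k(m)-\Lambda_k(B)\ge2n\rho\,\mathbf 1\{I(X_k;B\mid m)\ge\gamma\}-2u.$$

*Proof.* Let $Q(x_B,x_k)=P(x_B)P(x_k\mid x_m)$ and $R=P(x_k\mid x_B)/P(x_k\mid x_m)$. Put $\alpha=\frac12\mathbb E_Q(\sqrt R-1)^2$. Then $\mathbb E_PR^{-1/2}=1-\alpha$. By Markov's inequality, $\Lambda_k(m)-\Lambda_k(B)\ge2n\alpha-2u$ with the stated probability.

It remains to compare $\alpha$ with the information, and we may assume $\alpha>0$. We use the standard inequality
$$R\log R-R+1\le(\sqrt R-1)^2\big(2+\log\max(R,1)\big).$$
To check it, write $R=y^2$. The right side minus the left side vanishes with its derivative at $y=1$. Its second derivative is $-4\log y\ge0$ for $y<1$ and $6-4/y-2/y^2\ge0$ for $y>1$.

Since $X_k$ is binary, $\mathbb E_QR^2\le\mathbb E_P[1/P(X_k\mid X_m)]=2$. Thus $\mathbb E_Q[(\sqrt R-1)^2\max(R,1)]\le\mathbb E_Q\max(R,1)^2\le3$. Jensen's inequality under the probability measure $(\sqrt R-1)^2\,dQ/(2\alpha)$ now gives
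$$I(X_k;B\mid m)\le2\alpha\Big(2+\log\frac3{2\alpha}\Big)\le2\alpha\log\frac{12}\alpha.$$
The right side increases on $(0,1]$ and is less than $\gamma$ at $\alpha=\rho$. So information at least $\gamma$ forces $\alpha\ge\rho$. ∎

### B.2 Proof of Proposition 4.2

*Bias.* Let $N\sim\mathrm{Poi}(\lambda)$ and $E_b(\lambda)=\int_1^\infty e^{-\lambda t}t^{-b}\,dt$. From $\psi(N+1)=\psi(1)+\int_0^1\frac{1-(1-t)^N}{t}\,dt$ we get
$$\mathbb E\psi(N+1)=\psi(1)+\int_0^1\frac{1-e^{-\lambda t}}t\,dt=\log\lambda+E_1(\lambda).$$
With our convention at zero, it follows that
$$\mathbb E[N\psi(N)]=\lambda\log\lambda+\lambda E_1(\lambda)-e^{-\lambda}=\lambda\log\lambda-E_2(\lambda).$$

The Laguerre polynomials $\mathsf L_i(\lambda)=\sum_b\binom ib(-\lambda)^b/b!$ satisfy
$$\sum_{i\ge0}\mathsf L_i(\lambda)w^i=\frac{e^{-\lambda w/(1-w)}}{1-w},\qquad|\mathsf L_i(\lambda)|\le e^{\lambda/2}$$
for $|w|<1$ and $\lambda\ge0$ (Szegő, 1975, (5.1.9) and (7.21.3)). The substitution $t=1/(1-w)$ gives
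$$E_2(\lambda)=\int_0^1e^{-\lambda/(1-w)}\,dw=\sum_{i\ge0}\frac{e^{-\lambda}\mathsf L_i(\lambda)}{(i+1)(i+2)}.$$
Also $\mathbb E[(-1)^N\binom iN]=e^{-\lambda}\mathsf L_i(\lambda)$. The correction in $g_D$ therefore cancels the first $D$ terms of this series, and
$$|\mathbb Eg_D(N)-\lambda\log\lambda|\le\sum_{i\ge D}\frac1{(i+1)(i+2)}<\frac1D.$$
Replacing each $g_D(N)$ in $\hat H_D$ by the corresponding $\lambda\log\lambda$ gives exactly $H(X_k\mid m)$. So the bias is at most $3K/(\nu D)$.

*Fluctuation.* Since $|\psi(N)-\log N|\le1/N$ for $N\ge1$, we have $|g_D(N)-N\log N|\le2^D$ for all $N\ge0$. Replacing each $g_D(N)$ in $\nu\hat H_D$ by $N\log N$ gives $\mathcal L_k(m)$. Hence
$$\nu\hat H_D=\Lambda_k(m)-\big(\Lambda_k(m)-\mathcal L_k(m)\big)+\sum_z\xi_z,$$
where the $\xi_z$ are independent and $|\xi_z|\le3\cdot2^D$. Apply parts 1 and 3 of Lemma B.1 to the first two terms, and Hoeffding's inequality to the last. ∎

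## Appendix C. Proof of Theorem 5.1

**Discretization.** Each gate has at most $(2d+1)^q$ choices of inputs and $J^{2^q}$ choices of table. Therefore
$$\log|\mathcal F(V)|\le Cs\big(q\log d+2^q\log(es/\gamma)\big).$$

Put $B_{jk}=A_j\cup T_{jk}$. For $k\notin A_{j+1}$, take the circuit of Lemma 3.3 on $B_{jk}$ and round each table entry to the grid, toward $1/2$. Each outcome of each gate keeps at least a fraction $1-2/J$ of its probability. Summing over the gate values, we obtain $f_{jk}\in\mathcal F(B_{jk})$ with
$$f_{jk}(x_k\mid x_{B_{jk}})\ge(1-2/J)^sP(x_k\mid x_{B_{jk}})\ge e^{-\rho/4}P(x_k\mid x_{B_{jk}}).$$
So for every data set,
$$\mathcal L_k(f_{jk})\le\Lambda_k(B_{jk})+n\rho/4.\tag{6}$$

**The good event.** We claim that the following hold together with probability at least $1-\epsilon$. They range over all $j$, all $k\notin A_j$, and all $m\subseteq A_j$ with $|m|\le q+1$.

- (E1) $0\le\Lambda_k(m)-\mathcal L_k(m)\le n\rho/4$.
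- (E2) $\Lambda_k(m)-\Lambda_k(B)\ge2n\rho\,\mathbf 1\{I(X_k;B\mid m)\ge\gamma\}-n\rho/4$ for $B\in\{A_j,B_{jk}\}$.
- (E3) If $k\in L_{j+1}$, then $\mathcal L_k(f)\ge\Lambda_k(A_j)-n\rho/4$ for every $f\in\mathcal F(A_{j+1}\setminus k)$.
- (E4) $|\Lambda_k(B)/n-H(X_k\mid B)|\le\gamma/20$ for $B=A_j$. If $k\in L_{j+1}$, this also holds for every $B\subseteq A_j$ with $|B\setminus\mathrm{pa}(k)|\le1$.

Take $u=\log|\mathcal F(V)|+C'(q\log d+\log(1/\epsilon))$, with $C'$ large enough for a union bound over (E1)–(E3). Since $\log(e/\gamma)\le1/\gamma$, the assumed sample size makes $n\rho$ exceed any required constant multiple of $2^q+u$. Lemmas B.1 and B.2 then give (E1) and (E2).

For (E3), equation (2) gives $\mathbb E[f(X_k\mid X)/P(X_k\mid X_{A_j})]=1$. So $\mathbb E\exp(\Lambda_k(A_j)-\mathcal L_k(f))=1$, and Markov's inequality applies.

Finally, (E4) concerns only $O(d^22^q)$ quantities. It follows from part 1 of Lemma B.1 and the first term of the sample size.

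We now work on this event, let $\hat A=A_j$, and verify the hypotheses of Lemma 3.1. By (E1) and (E2), for $B\in\{A_j,B_{jk}\}$,
$$\mathcal L_k(m)\ge\Lambda_k(B)-n\rho/2+2n\rho\,\mathbf 1\{I(X_k;B\mid m)\ge\gamma\}.\tag{7}$$
For $k\in L_{j+1}$ we also have
$$\mathcal L_k(\mathrm{pa}(k))\le\Lambda_k(\mathrm{pa}(k))=\Lambda_k(A_j).\tag{8}$$

**Parents.** Let $k\in L_{j+1}$. In version (a), (7) and (8) show that the loss of $\mathrm{pa}(k)$ is within $n\rho/2$ of the best. If $m$ omits a parent $v$, then $I(X_k;A_j\mid m)\ge I(X_k;X_v\mid A_j\setminus v)\ge\gamma$. Its loss therefore exceeds that of $\mathrm{pa}(k)$ by at least $3n\rho/2$. Hence $\mathrm{pa}(k)$ is the unique smallest eligible set.

In version (b), (E1) and (E4) bound the errors in Proposition 4.1 by $\gamma/20+\rho/4\le\gamma/10$. Again $\hat m_k=\mathrm{pa}(k)$.

**Scores.** By (7) and (E4), every retained node has $\hat h_k\ge h_{jk}-\gamma/20-\rho/2\ge h_{jk}-\gamma/3$. By (8) and (E4), every $k\in L_{j+1}$ has $\hat h_k\le h_{jk}+\gamma/20$.

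**Masking.** Let $T\subseteq L_{j+1}\setminus k$. If $k\in L_{j+1}$, then (8) and (E3) bound the left side of (4) by $n\rho/4$. The test does not fire.

Suppose instead that $k\notin L_{j+1}$ and $T\supseteq T_{jk}$. For every $m\subseteq A_j$, the chain rule and Condition 1 give
$$I(X_k;B_{jk}\mid m)\ge I(X_k;T_{jk}\mid A_j)\ge\gamma.$$
So whichever set $\hat m_k$ was selected, (6) and (7) give $\mathcal L_k(\hat m_k)-\mathcal L_k(f_{jk})\ge5n\rho/4$. Since $f_{jk}\in\mathcal F(A_j\cup T)$, the test fires. ∎

## Appendix D. Proof of Theorem 5.2

Put $\ell=\log(d/\epsilon)+q\log(eM/q)$ and $\beta=2^q/\ell$. The Poisson sample size exceeds $n$ with probability at most $e^{-n/6}\le\epsilon/2$. It thus suffices to bound the error under Poisson sampling, with $\nu=n/2$, by $\epsilon/2$.

Consider the estimates $\hat H_D(k\mid m)$ and $\hat H_D(k\mid m\cup v)$, where $m\subseteq m_{jk}$ for some $j$, $|m|\le q$ and $v\ne k$. This is a deterministic family of at most $d^3(eM/q)^q$ estimates. Proposition 4.2 with $u=5\ell$ holds for all of them with probability at least $1-\epsilon/2$.

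Each has $K\le2^{q+1}$, so the bias term is at most $12\cdot2^q/(nD)\le\gamma/20$. Since $n\ge C\Psi(\ell)$, we have $D\le1+(240/C)\log(e+\beta)$. For large $C$ this gives $2^D\le2(e+\beta)^{1/4}$, and so
$$2^D\sqrt{Ku}\lesssim\ell(e+\beta)^{3/4}\lesssim\ell+\frac{2^q}{\log(e+\beta)}\le\gamma\Psi(\ell).$$
Together with $n\ge C\ell/\gamma^2$, this makes the fluctuation term at most $\gamma/20$ for large $C$. Every estimate in the family therefore has error at most $\gamma/10$.

By Proposition 4.1, when $\hat A=A_j$ the retained nodes are exactly those with $|m_{jk}|\le q$, and each has $\hat m_k=m_{jk}$. They include $L_{j+1}$, and their scores are within $\gamma/10$ of $h_{jk}$.

Each masking statistic has error at most $\gamma/5$. Its true value is zero for distinct $k,i\in L_{j+1}$, by (2). For $k\notin L_{j+1}$ it is at least $\gamma$ for some $i\in T_{jk}$, by (C1) and (C2′). Lemma 3.1 completes the proof. ∎

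## Appendix E. Proof of Theorem 5.3

Put $\ell=\log(d/\epsilon)$, so that $\ell>4$. The constant $c$ of the theorem is chosen small at the end, and no other constant depends on it.

### E.1 Reduction to one block

Suppose we have two priors on admissible networks with at most $q+1$ nodes, supported on two different graphs. Let $\omega$ be one minus the total variation distance between the resulting laws of $n$ samples. It is enough to show
$$\omega\ge\tfrac12e^{-\ell/3}.\tag{9}$$

Indeed, take $b=\lfloor d/(q+1)\rfloor\ge d^{1/3}$ disjoint blocks, and pad with isolated fair bits. For each block independently, choose a prior by a fair coin and draw a network from it. Variables in different blocks are independent, so the union is admissible.

The coins are independent under the posterior. The best probability of recovering them all is therefore $(1-\omega/2)^b$. By (9) and $\epsilon\le1/25$, this is at most $\exp(-\epsilon^{1/3}/4)\le e^{-2\epsilon}<1-\epsilon$.

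### E.2 The term $\ell/\gamma^2$

Give $(X,Y)$ the probabilities $\frac18,\ \frac18-\gamma,\ \frac18+\gamma,\ \frac58$ at $11,10,01,00$. Then $H(Y)-H(X)=H_b(\frac14+\gamma)-H_b(\frac14-\gamma)\ge\gamma$. Pinsker's inequality gives $I(X;Y)\ge8\,\mathrm{Cov}(X,Y)^2\ge1/32$. So this law is admissible with graph $X\to Y$, and exchanging the variables gives the graph $Y\to X$.

The divergence between the two laws is $2\gamma\log\frac{1+8\gamma}{1-8\gamma}\le64\gamma^2$. The Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ proves (9) for $n\le\ell/(192\gamma^2)$.

From now on assume $n>\ell/(192\gamma^2)$, and put $\beta=2^q/\ell$. Since $n\le c\Psi(\ell)$ with $c\le1/384$, the first term of $\Psi$ is the larger. Hence
$$\beta\ge\frac1\gamma\ge\frac1c,\qquad4\ell\le n\le\frac{2c\,2^q}{\gamma\log\beta}.\tag{10}$$
In particular $q\ge3$.

### E.3 Moment matching

The next lemma is the construction of Wu and Yang (2016). We include a proof with explicit constants.

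**Lemma E.1.** *Let $D\ge1$ and $a=1/(25D^2)$. There are random variables $U,U'\in[0,1]$ with mean $a$ and equal moments up to order $D$, such that*
$$\mathbb E[-U'\log U']-\mathbb E[-U\log U]\ge a/20.$$

*Proof.* Suppose a polynomial $p$ of degree at most $D$ were within $1/40$ of $\log$ on $[a,1]$. On $[a,1-a]$, the polynomial $w(y)=p(y+a)-p(y)$ would be within $1/20$ of $\log(1+a/y)$, so $|w|\le1$ there. Markov's polynomial inequality gives $|w'|\le2D^2/(1-2a)\le4D^2$, and thus $w(a)-w(2a)\le4/25$. But $w(a)-w(2a)\ge\log(4/3)-1/10>4/25$, a contradiction.

By Hahn–Banach duality, there are probability measures $\pi,\pi'$ on $[a,1]$ with equal moments up to order $D$ and $\int\log\,d\pi-\int\log\,d\pi'\ge1/20$. Give $U$ the law $(a/y)\,\pi(dy)$, with the remaining mass at zero. Define $U'$ from $\pi'$ in the same way. ∎

### E.4 The hard networks

Set $p=q-2$, $K=2^p=\beta\ell/4$ and $D=\lceil\log_2(2\beta)\rceil\le q$. With $a$ as in Lemma E.1, put $\tau=800\gamma/a=20000\gamma D^2$. For small $c$ we have $\tau\le1/40$.

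The sources are $S\sim\mathrm{Ber}(9/10)$ and independent uniform signs $Z_1,\dots,Z_p$. Let $u=\frac1{8p}\sum_iZ_i$. There are two further variables $X,Y\in\{0,1\}$.

- Given $S=1$ and $Z$, the pair $(X,Y)$ has probabilities $\frac38+u,\ \frac18,\ \frac18,\ \frac38-u$ at $11,10,01,00$.
- Given $S=0$ and $Z=z$, they are independent Bernoulli variables with means $\theta_z$ and $\theta'_z$.

The first case makes every edge strong. The second decides the direction of the edge between $X$ and $Y$.

Draw $\theta_z=\zeta+\tau U_z$ and $\theta_z'=\zeta+\tau U_z'$, using independent copies of $U$ and $U'$. The shift $\zeta\in(0,\gamma]$ makes the law strictly positive, and all these parameters are at most $2\tau$.

We have $H_b(\theta)=-\theta\log\theta+\theta-R(\theta)$ with $0\le R(\theta)\le\theta^2$. So Lemma E.1 gives
$$\mathbb EH_b(\tau U')-\mathbb EH_b(\tau U)\ge\tau a/20-\tau^2a\ge20\gamma.$$
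Choose $\zeta$ small enough that $\mathbb EH_b(\theta'_z)-\mathbb EH_b(\theta_z)\ge19\gamma$. Note also that $\mathbb E(\theta_z+\theta_z')\le1602\gamma$. Let $\mathcal G$ be the event
$$\frac1K\sum_z\big(H_b(\theta_z')-H_b(\theta_z)\big)\ge10\gamma,\qquad\frac1K\sum_z(\theta_z+\theta_z')\le2000\gamma.$$
Since $1/\tau\le1/\gamma\le\beta$, all summands are $O(\tau\log(1/\tau))=O(\gamma D^3)$ in absolute value. By Hoeffding's inequality,
$$\Pr(\mathcal G^c)\le2\exp(-c'K/D^6)\le e^{-\ell}.\tag{11}$$
The last step uses $K=\beta\ell/4$, $D=O(\log\beta)$ and $\beta\ge1/c$.

**Lemma E.2.** *On $\mathcal G$, the law is admissible and satisfies (5), for the graph with $\mathrm{pa}(X)=\{S,Z_1,\dots,Z_p\}$ and $\mathrm{pa}(Y)=\mathrm{pa}(X)\cup\{X\}$.*

*Proof.* We first show that $I(Y;W\mid m)\ge\gamma$ for every $W\in\mathrm{pa}(Y)$ and $m\subseteq\mathrm{pa}(Y)\setminus W$. Code $W$ by $0$ and $1$, and put $\Gamma=\mathbb E|\mathrm{Cov}(Y,W\mid m)|$. The inequalities of Pinsker and Jensen give $I(Y;W\mid m)\ge8\Gamma^2$.

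Each configuration of $m$ contributes to $\Gamma$ the absolute value of
$$\frac{p_{11}p_{00}-p_{10}p_{01}}{p_{11}+p_{10}+p_{01}+p_{00}},$$
where the $p_{yw}$ are its joint probabilities with $(Y,W)=(y,w)$. The partial derivatives of this ratio lie in $[-1,1]$. So $\Gamma$ is 1-Lipschitz in the $\ell_1$ norm of the joint law.

Let $P^0$ be the law with $X=Y=0$ whenever $S=0$. On $\mathcal G$ we have $\|P-P^0\|_1\le400\gamma$. We bound $\Gamma$ under $P^0$. Fixing some of the $Z_i$ and averaging over the others replaces $u$ by its conditional mean, which lies in $[-1/8,1/8]$. Fix any values of the $Z_i$ in $m$.

- *Case $W=Z_i$.* Set those of $S,X$ that lie in $m$ to one. The probability of $Y=1$ is $1-1/(4+8u)$ if $X\in m$. Otherwise it is $\frac12+u$ or $\frac9{10}(\frac12+u)$. Each has slope at least $8/25$, and flipping $Z_i$ changes $u$ by $1/(4p)$.
- *Case $W=X$.* Set $S=1$ if $S\in m$. The probability of $Y=1$ is at least $2/3$ when $X=1$ and at most $1/3$ when $X=0$.
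- *Case $W=S$.* Set $X=0$ if $X\in m$. The probability of $Y=1$ is zero when $S=0$ and at least $1/5$ when $S=1$.

In each case the chosen setting has conditional probability at least $1/3$. Given that setting, both values of $W$ have probability at least $1/10$. Thus $\Gamma(P^0)\ge c_1/q$ for an absolute $c_1>0$. For small $c$ we obtain $\Gamma(P)\ge c_1/(2q)$, and so $I(Y;W\mid m)\ge2c_1^2/q^2\ge\gamma$.

Since $P^0$ is symmetric, the same bound holds with $X$ and $Y$ exchanged. Hence the graph is minimal, each boundary is the whole of the corresponding $A_j$ within the block, and (5) holds. Condition 2 and (C2′) follow.

It remains to check (C1). For $j=0$, the means of $X$ and $Y$ lie in $[0.45,0.5]$, so both entropies exceed $H(S)=H_b(0.1)$ by more than $1/3$. For $j=1$,
$$H(Y\mid S,Z)-H(X\mid S,Z)=\frac1{10K}\sum_z\big(H_b(\theta'_z)-H_b(\theta_z)\big)\ge\gamma.\qquad∎$$

The first prior is this construction conditioned on $\mathcal G$. The second is its image under exchanging $X$ and $Y$, which reverses the edge between them.

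### E.5 Indistinguishability

First omit the conditioning on $\mathcal G$, and take $\mathrm{Poi}(2n)$ samples. The observations with $S=1$ have the same law under both priors and are independent of the rest. The observations with $S=0$ fall into $K$ independent cells, one for each $z$. Each cell contains $N\sim\mathrm{Poi}(t)$ observations, where $t=n/(5K)$.

Given $N$, let $Q_N$ and $Q_N'$ be the laws of a string of $N$ Bernoulli variables whose common mean is drawn as $\theta_z$ and as $\theta'_z$, respectively. The cell has law $Q_N\otimes Q_N'$ under one prior and $Q_N'\otimes Q_N$ under the other. Their total variation distance is at most $\|Q_N-Q_N'\|_1$.

Expand the probability $\theta^w(1-\theta)^{N-w}$ of each string in powers of $\theta$. Over all strings, the absolute coefficients of $\theta^i$ sum to $\binom Ni2^i$. The moments of $\theta_z$ and $\theta'_z$ agree for $i\le D$ and differ by at most $(2\tau)^i$ otherwise. Since $\mathbb E\binom Ni=t^i/i!$, the distance for one cell is at most
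$$\sum_{i>D}\frac{(4t\tau)^i}{i!}\le\sum_{i>D}\Big(\frac{4et\tau}{D}\Big)^i\le2^{-D}.$$
The last step holds for small $c$, because (10) gives $t\tau=O(cD^2/\log\beta)=O(cD)$.

Couple the cells independently. They all agree with probability at least
$$(1-2^{-D})^K\ge\exp(-2K2^{-D})\ge e^{-\ell/4}.$$
By (11), conditioning the two priors on $\mathcal G$ changes the distance by at most $2e^{-\ell}$. Passing to exactly $n$ samples costs at most $\Pr(\mathrm{Poi}(2n)<n)\le e^{-n/4}\le e^{-\ell}$. Therefore
$$\omega\ge e^{-\ell/4}-3e^{-\ell}\ge\tfrac12e^{-\ell/3},$$
which is (9). ∎
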